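\documentclass[a4paper,11pt]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dt}{\frac{d}{dt}}
\DeclareMathOperator{\prox}{Prox}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{The Proximal AMA Dynamical System: Exact Convergence Region and Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
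\maketitle

\noindent\textbf{Abstract.} Bitterlich, Csetnek and Wanka introduced a continuous version of the proximal alternating minimization algorithm. They proved that its trajectories converge to a saddle point if one block of the objective is $\sigma$-strongly convex and the step sizes are small. We show that, for positive semidefinite metrics and parameters of finite variation, uniform well-posedness of the system already implies convergence. Neither strong convexity nor a step size restriction is needed. We then admit an indefinite metric in the second block and determine, for problems without smooth terms, exactly when convergence is guaranteed. For the full splitting system with step sizes $c$ and $\tau$, the known condition $c<\min\{2\sigma/\|A\|^2,\,1/(\tau\|B\|^2)\}$ is replaced by the necessary and sufficient condition $c<2\sigma/\|A\|^2+1/(\tau\|B\|^2)$. For constant parameters we obtain in both settings the nonergodic rate $o(1/\sqrt t)$ for the velocity, the feasibility violation and the objective values.

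\section{Introduction and preliminaries}

Many splitting algorithms are explicit discretizations of differential equations driven by proximal mappings. Examples are the gradient projection systems of Antipin \cite{antipin} and Bolte \cite{bolte}, the forward-backward system of Abbas and Attouch \cite{aa}, and the system of ADMM type of Bo\c{t}, Csetnek and L\'aszl\'o \cite{bcl}. Bitterlich, Csetnek and Wanka \cite{bcw} found such an equation for Tseng's alternating minimization algorithm (AMA) \cite{tseng} and its proximal variant \cite{bbcw} (see also \cite{pong}). Their convergence theorem has hypotheses modelled on the discrete theory. In this paper we ask which of them the differential equation needs.

Let $\HH,\GG,\KK$ be real Hilbert spaces. The optimization problem is
\begin{equation}\label{P}
\min_{x\in\HH,\,z\in\GG}\ \Phi(x,z):=f(x)+h_1(x)+g(z)+h_2(z)\quad\text{s.t.}\quad Ax+Bz=b.
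\end{equation}
The functions $f$ and $g$ are proper, convex and lower semicontinuous, and $f-\frac\sigma2\|\cdot\|^2$ is convex for some $\sigma\ge0$. The value $\sigma=0$ is allowed. The functions $h_1,h_2$ are convex and differentiable, and $\nabla h_i$ is Lipschitz continuous with constant $L_i\ge0$. The operators $A:\HH\to\KK$ and $B:\GG\to\KK$ are bounded and linear, $A\neq0$, and $b\in\KK$.

The saddle points of the Lagrangian $\Phi(x,z)+\ip{y}{b-Ax-Bz}$ are the zeros of
\[
T(x,z,y)=\big(\partial f(x)+\nabla h_1(x)-A^*y\big)\times\big(\partial g(z)+\nabla h_2(z)-B^*y\big)\times\{Ax+Bz-b\}.
\]
We denote their set by $\mathcal S$. As the sum of a convex subdifferential and a bounded skew operator, $T$ is maximally monotone. Our reference for convex analysis is \cite{bc}.

For a bounded self-adjoint operator $M$ we write $\|x\|_M^2=\ip{x}{Mx}$, even if $M$ is indefinite, and $\succcurlyeq$ denotes the Loewner order. For a function $w$ of time we put $w^+:=w+\dot w$, so that
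\begin{equation}\label{plus}
\dt\|w\|^2+\|w\|^2+\|\dot w\|^2=\|w^+\|^2 .
\end{equation}
The time argument is usually omitted, and relations between derivatives hold almost everywhere. The letter $C$ stands for constants independent of time.

The dynamical system of \cite{bcw} is
\begin{equation}\label{DS}
\begin{cases}
\dot x+x\in(\partial f+M_1)^{-1}\big[M_1x+A^*y-\nabla h_1(x)\big],\\[1ex]
\dot z+z\in(\partial g+cB^*B+M_2)^{-1}\big[M_2z+B^*y-cB^*A(\dot x+x)+cB^*b-\nabla h_2(z)\big],\\[1ex]
\dot y=c\big(b-A(x+\dot x)-B(z+\dot z)\big),
\end{cases}
\end{equation}
where $c=c(t)>0$ and the operators $M_1=M_1(t)$, $M_2=M_2(t)$ are bounded and self-adjoint. According to \cite[Theorem 15]{bcw}, its trajectories converge weakly to a saddle point if $\mathcal S\ne\emptyset$ and the following hold:
\begin{itemize}
\item $\sigma>0$, and $c$ is either a constant less than $2\sigma/\|A\|^2$, or a decreasing Lipschitz function with $0<\inf c\le\sup c<\sigma/\|A\|^2$;
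\item each $M_i$ is locally absolutely continuous and decreasing, has a bounded derivative, and satisfies $M_i\succcurlyeq\frac{L_i}4\Id$;
\item $M_2-\frac{L_2}4\Id$ or $B^*B$ is uniformly positive definite.
\end{itemize}
We know of no stronger convergence theorem for \eqref{DS}.

Section \ref{s2} fixes the solution concept and gives two examples that limit what can be proved. Section \ref{s3} treats well-posedness. The two convergence theorems are in Section \ref{s4}. Theorem \ref{thA} contains the result just quoted. For parameters of finite variation it removes the strong convexity, the upper bounds on $c$, the conditions involving $L_1,L_2$, the monotonicity and the bounds on the derivatives. Theorem \ref{thB} reaches the exact threshold for an indefinite $M_2$. For constant parameters, $h_1=h_2=0$ and finite-dimensional $\GG$, a well-posed system converges on the whole problem class if and only if
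\[
M_2+\frac{2\sigma}{\|A\|^2}B^*B\quad\text{is positive definite}
\]
(Corollary \ref{cor}). Section \ref{s5} proves nonergodic rates, which addresses the first open question of \cite{bcw}.

Several of our tools come from earlier work. Section \ref{s3} and the basic energy estimate follow \cite{bcl,bcw}. Bregman distances occur in Lyapunov functions for problems without linear constraints in \cite{antipin,bolte,aas,aa}, and the proximal gradient flow is known to converge for every step size \cite{aa}. The energy functional of Theorem \ref{thB} was found by the multiplier method of absolute stability theory, and Lemma \ref{convex} consists of inequalities of Popov and Zames--Falb type \cite{zf}. For uses of this method in optimization see \cite{lrp,hj,llhl}. Indefinite proximal terms were studied for discrete ADMM and primal-dual schemes in \cite{lst}, and with sharp constants in \cite{hmy,mcjh}. Ergodic rates for the system of ADMM type are in \cite{bcl}. The main new ingredient here is the identity in Lemma \ref{key}, which yields both the sharp threshold and the rate up to that threshold.

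\section{Solution concept, full splitting, examples}\label{s2}

We call a vector- or operator-valued map on $[0,+\infty)$ locally absolutely continuous if it is a primitive of a locally Bochner integrable map. Write $\theta=(c,M_1,M_2)$ and $|\theta|=|c|+\|M_1\|+\|M_2\|$. The following assumption is in force throughout.
\begin{itemize}
\item[(C)] The map $\theta$ is locally absolutely continuous and bounded, $\inf_t c(t)>0$, and there is $\beta>0$ such that for all $t\ge0$
\[
M_1(t)\succcurlyeq0,\qquad \sigma\Id+M_1(t)\succcurlyeq\beta\Id,\qquad c(t)B^*B+M_2(t)\succcurlyeq\beta\Id .
\]
\end{itemize}
The last inequality is the condition (\textit{Cstrong}) under which existence is proved in \cite{bcw}. The second one is automatic if $\sigma>0$. We do not assume $M_2\succcurlyeq0$.

\begin{definition}
A \emph{trajectory}, or strong global solution, of \eqref{DS} is a locally absolutely continuous map $U=(x,z,y):[0,+\infty)\to\HH\times\GG\times\KK$ that satisfies \eqref{DS} almost everywhere.
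\end{definition}

With the notation $p=x^+$, $q=z^+$, $n_1=\nabla h_1(x)$ and $n_2=\nabla h_2(z)$, the system is equivalent to
\begin{equation}\label{DS2}
\begin{cases}
\xi:=A^*y-n_1-M_1\dot x\in\partial f(p),\\
\zeta:=B^*y^+-n_2-M_2\dot z\in\partial g(q),\\
\dot y=c\,(b-Ap-Bq).
\end{cases}
\end{equation}

\begin{remark}
The explicit discretization of \eqref{DS} with step one is the Proximal AMA of \cite{bbcw}. Our results do not transfer to it. For instance, take $\HH=\GG=\KK=\R$, $f=h_1=h_2=0$, $A=1$, $b=0$, $M_1=m>0$, and let $g$ be the indicator function of $\{0\}$. The iteration $x^{k+1}=x^k+y^k/m$, $y^{k+1}=y^k-cx^{k+1}$ has determinant one. Hence it is not globally convergent for any $c,m$, whereas Theorem \ref{thA} applies for all of them.
\end{remark}

\begin{remark}
For $M_2=\frac1\tau\Id-cB^*B$ with $\tau>0$, the second line of \eqref{DS} becomes
\begin{equation}\label{FS}
\dot z+z=\prox_{\tau g}\Big(z+\tau B^*\big(y+c(b-Ap-Bz)\big)-\tau\nabla h_2(z)\Big),
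\end{equation}
see \cite[Remark 5]{bcw}. We call this the \emph{full splitting system}. The last inequality in (C) holds for all constants $c,\tau>0$, while $M_2\succcurlyeq0$ holds only if $c\tau\|B\|^2\le1$.
\end{remark}

\begin{example}\label{exdiv}
Let $\sigma,\ell>0$, and let $c$ and $M_2$ be constant with $cB^*B+M_2\succcurlyeq\beta\Id$. Suppose that some $e\ne0$ satisfies
\[
\|e\|_{M_2}^2+\frac{2\sigma}{\ell^2}\|Be\|^2\le0 .
\]
Then $Be\neq0$, and we scale $e$ so that $\|Be\|=1$. The number $m=-\|e\|^2_{M_2}$ lies in $[2\sigma/\ell^2,c)$.

Take $\HH=\R$, $Ax=\ell xBe$, $f(x)=\frac\sigma2x^2$, $M_1=0$, $h_1=h_2=0$, $b=0$, and let $g$ be the indicator function of $\R e$. Then $\|A\|=\ell$ and $0\in\mathcal S$. For $z=s(t)e$ and $y=r(t)Be$, the system \eqref{DS2} reduces to $x^+=\ell r/\sigma$ and
\[
r+\dot r+m\dot s=0,\qquad \frac1c\dot r+\frac{\ell^2}{\sigma}r+s+\dot s=0 .
\]
The characteristic polynomial of this planar linear system is
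\[
\Big(1-\frac mc\Big)\lambda^2+\Big(2-\frac{m\ell^2}{\sigma}\Big)\lambda+1 .
\]
Its roots have a positive product and a nonnegative sum. So every nonzero solution $(r,s)$ is either nonconstant and periodic, or unbounded.
\end{example}

\begin{example}\label{exslow}
Let $\HH=\GG=\KK=\ell^2(\mathbb N)$ and let $f$ be the indicator function of $\{0\}$. Take $g=h_1=h_2=0$, $b=0$, $c=1$, $M_1=0$, $A=M_2=\Id$, and $B=\operatorname{diag}(b_j)$ with $b_j=(2^j-1)^{-1/2}$, $j\ge1$. The complex functions $v_j=y_j+\mathrm iz_j$ satisfy $\dot v_j=\mathrm ib_j(v_j+\dot v_j)$, whence
\[
|\dot v_j(t)|=2^{-j/2}e^{-2^{-j}t}|v_j(0)| .
\]
For $v_j(0)=1/j$ this gives $\|\dot U(t)\|\ge(e\sqrt t\log_2t)^{-1}$ at all times $t=2^j$. Thus no bound $\|\dot U(t)\|=O(t^{-s})$ with $s>1/2$ holds in general, even under the hypotheses of \cite{bcw}.
\end{example}

\section{Existence and uniqueness of the trajectories}\label{s3}

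By (C), the operators $\partial f+M_1$ and $\partial g+cB^*B+M_2$ are maximally monotone and $\beta$-strongly monotone. Their inverses are therefore everywhere defined and $\beta^{-1}$-Lipschitz continuous, and \eqref{DS} has the form $\dot U=\Gamma(\theta,U)$. The next lemma adapts \cite[Lemmas 8 and 9]{bcw}.

\begin{lemma}\label{lip}
There is $C$ such that, for all values $\theta,\theta'$ of the parameter map and all points $U,U'$,
\[
\|\Gamma(\theta,U)-\Gamma(\theta,U')\|\le C\|U-U'\|,\qquad
\|\Gamma(\theta,U)-\Gamma(\theta',U)\|\le C|\theta-\theta'|\,\|\Gamma(\theta',U)\| .
\]
\end{lemma}

\begin{proof}
The map $\Gamma(\theta,\cdot)$ is built from sums and compositions of uniformly Lipschitz maps, which gives the first estimate. Let $(u,v,w)=\Gamma(\theta,U)$ and $(u',v',w')=\Gamma(\theta',U)$. From \eqref{DS2} we get
\begin{gather*}
\ip{M_1'u'-M_1u}{u-u'}\ge\sigma\|u-u'\|^2,\qquad \ip{B^*(w-w')+M_2'v'-M_2v}{v-v'}\ge0,\\
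w-w'=-cA(u-u')-cB(v-v')+(c/c'-1)w' .
\end{gather*}
The first relation yields $\beta\|u-u'\|\le\|M_1-M_1'\|\|u'\|$. Inserting the third into the second yields
\[
\beta\|v-v'\|\le c\|A\|\|B\|\|u-u'\|+|c/c'-1|\,\|B\|\|w'\|+\|M_2-M_2'\|\|v'\| .
\]
The third relation then bounds $w-w'$.
\end{proof}

\begin{theorem}\label{exist}
For every starting point, \eqref{DS} has a unique trajectory $U$. It is of class $C^1$, and $\dot U$ is locally absolutely continuous. If $\theta$ is constant, then $\|\ddot U\|\le C\|\dot U\|$.
\end{theorem}

\begin{proof}
By Lemma \ref{lip}, the vector field is continuous in $t$ and uniformly Lipschitz in $U$, so the Cauchy--Lipschitz theorem applies. The remaining claims follow from
\[
\|\dot U(t)-\dot U(s)\|\le C\|U(t)-U(s)\|+C|\theta(t)-\theta(s)|\,\|\dot U(s)\|.\qedhere
\]
\end{proof}

In particular, $p,q,\xi,\zeta,n_1,n_2$ are locally absolutely continuous and \eqref{DS2} holds for every $t$.

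\section{Convergence of the trajectories}\label{s4}

We begin with two changes of variables and two lemmas that serve both convergence theorems.

\begin{remark}\label{norm}
(a) Given $U^*=(x^*,z^*,y^*)\in\mathcal S$, replace $U$ by $U-U^*$, $b$ by $0$, and $f,h_1$ by
\[
f(x^*+\cdot)-f(x^*)-\ip{A^*y^*-\nabla h_1(x^*)}{\cdot},\qquad h_1(x^*+\cdot)-h_1(x^*)-\ip{\nabla h_1(x^*)}{\cdot}.
\]
Treat $g,h_2$ in the same way. This preserves \eqref{DS2}, and we say that the system is \emph{centered at} $U^*$. The four functions and their conjugates are now nonnegative and vanish at $0$. Moreover $\Gamma(\theta,0)=0$, so $\|\dot U\|\le C\|U\|$. By the Fenchel--Young equality,
\[
\Delta:=\ip{\xi}{p}+\ip{\zeta}{q}+\ip{n_1}{x}+\ip{n_2}{z}
\]
is the sum of the eight nonnegative terms $f(p)$, $f^*(\xi)$, $g(q)$, $g^*(\zeta)$, $h_1(x)$, $h_1^*(n_1)$, $h_2(z)$, $h_2^*(n_2)$. Each of the first two is at least $\frac\sigma2\|p\|^2$. From \eqref{DS2} we obtain
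\begin{equation}\label{Delta}
\Delta=-\tfrac1c\ip{y}{\dot y}+\ip{\dot y}{Bq}-\ip{n_1}{\dot x}-\ip{n_2}{\dot z}-\ip{M_1\dot x}{p}-\ip{M_2\dot z}{q}\le C\|U\|\|\dot U\| .
\end{equation}

(b) If $c$ is constant, replacing $(A,B,b,y)$ by $(\sqrt cA,\sqrt cB,\sqrt cb,y/\sqrt c)$ reduces the system to the case $c=1$.
\end{remark}

For a locally absolutely continuous $\psi$ we define
\[
\bar\psi(t)=e^{-t}\psi(0)+\int_0^te^{s-t}\psi(s)\,ds,\qquad \tilde\psi=\psi-\bar\psi .
\]
Thus $\bar\psi(t)$ is the mean of $\psi$ for a probability measure on $[0,t]$. We have $\dt\bar\psi=\tilde\psi$, $\tilde\psi^+=\dot\psi$ and $\tilde\psi(0)=0$. Consequently,
\begin{equation}\label{filter}
v^+=\dot\psi\quad\Longrightarrow\quad v=\tilde\psi+e^{-t}v(0).
\end{equation}
For example, $\dot x=\tilde p+e^{-t}\dot x(0)$ and $\dot z=\tilde q+e^{-t}\dot z(0)$.

\begin{lemma}\label{convex}
Let $\varphi$ be proper, convex and lower semicontinuous. Let $v,\psi$ be locally absolutely continuous with $\psi(t)\in\partial\varphi(v(t))$ for all $t$.
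\begin{enumerate}
\item[(i)] The functions $\varphi(v)$ and $\varphi^*(\psi)$ are locally absolutely continuous, with derivatives $\ip{\psi}{\dot v}$ and $\ip{\dot\psi}{v}$. Moreover $\ip{\dot\psi}{\dot v}\ge0$, and $\ip{\dot\psi}{\dot v}\ge s\|\dot v\|^2$ if $\varphi$ is $s$-strongly convex.
\item[(ii)] $\ip{\psi}{\tilde v}\ge\dt\overline{\varphi(v)}$.
\item[(iii)] Each of $\ip{\tilde\psi}{\tilde v}$, $\ip{\dot\psi}{\tilde v}$ and $\ip{\tilde\psi}{\dot v}$ has the form $\dot G+G$ with a locally absolutely continuous function $G\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The chain rule for $\varphi$ follows from
\begin{equation}\label{sandwich}
\ip{\psi(s)}{v(t)-v(s)}\le\varphi(v(t))-\varphi(v(s))\le\ip{\psi(t)}{v(t)-v(s)},
\end{equation}
and the one for $\varphi^*$ follows by symmetry. For the other claims, apply (strong) monotonicity to difference quotients.

(ii) Take the mean over $s$ in the right inequality of \eqref{sandwich}.

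(iii) Choose for $G$, respectively,
\[
\overline{\varphi(v)}+\overline{\varphi^*(\psi)}-\ip{\bar\psi}{\bar v},\qquad
\overline{\varphi(v)}+\varphi^*(\psi)-\ip{\psi}{\bar v},\qquad
\varphi(v)+\overline{\varphi^*(\psi)}-\ip{\bar\psi}{v}.
\]
These are means of the nonnegative quantities $\varphi(v(s))+\varphi^*(\psi(s'))-\ip{\psi(s')}{v(s)}$. The formulas for $\dot G+G$ follow by differentiation, using (i) and $\varphi(v)+\varphi^*(\psi)=\ip{\psi}{v}$.
\end{proof}

\begin{lemma}\label{opial}
Assume that $\mathcal S\neq\emptyset$, that $U$ is bounded and that $\dot U\in L^2$.
\begin{enumerate}
\item[(i)] Then $\dot U\to0$, and $\Delta\to0$ for every center $U^*\in\mathcal S$. If $\sigma>0$, then $x\to x^*$ and $Bz\to Bz^*$ strongly.
\item[(ii)] Assume further that $\sigma>0$ or $M_2\succcurlyeq0$, that $c(t)$ converges, that $M_1(t),M_2(t)$ converge pointwise, and that
\[
N_{U^*}:=\tfrac12\|x-x^*\|_{M_1}^2+\tfrac12\|z-z^*\|_{M_2}^2+\tfrac1{2c}\|y-y^*\|^2
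\]
has a limit for every $U^*\in\mathcal S$. Then $U$ converges weakly to a point of $\mathcal S$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $\phi(t)=\|\Gamma(\theta(0),U(t))\|$. Since $\theta$ is bounded, Lemma \ref{lip} gives $\phi\le C\|\dot U\|$, $\|\dot U\|\le C\phi$ and $|\dot\phi|\le C\|\dot U\|$. So $\phi^2$ and its derivative are integrable. Hence $\phi\to0$ and $\dot U\to0$. The other claims follow from \eqref{Delta}, from $\sigma\|p-x^*\|^2\le\Delta$ and from the last line of \eqref{DS2}.

(ii) By \eqref{DS2} and the Lipschitz continuity of the gradients,
\begin{equation}\label{kkt}
\dist\big(0,T(p,q,y)\big)\le C\|\dot U\| .
\end{equation}
The graph of $T$ is sequentially weak-strong closed, so every weak sequential cluster point of $U$ lies in $\mathcal S$. Let $U_1,U_2$ be two such points and $d=(d_x,d_z,d_y)=U_2-U_1$. Denote the limits of the parameters by the index $\infty$. Along sequences of times that realize $U_1$ and $U_2$, the convergent function $2(N_{U_1}-N_{U_2})$ tends to $-\Lambda$ and to $\Lambda$, respectively, where
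\[
\Lambda=\|d_x\|^2_{M_{1,\infty}}+\|d_z\|^2_{M_{2,\infty}}+c_\infty^{-1}\|d_y\|^2 .
\]
Thus $\Lambda=0$. If $\sigma>0$, then $d_x=0$ by (i). If $\sigma=0$, all three terms are nonnegative and $M_{1,\infty}\succcurlyeq\beta\Id$, so again $d_x=0$. Feasibility gives $Bd_z=0$, and then $\|d_z\|^2_{M_{2,\infty}}\ge\beta\|d_z\|^2$ by (C). It follows that $d=0$.
\end{proof}

The first theorem places no condition on the size of $L_1$ and $L_2$.

\begin{theorem}\label{thA}
Assume (C) and $\mathcal S\ne\emptyset$. Suppose that there are $\mu\in[0,\frac12]$ and a nonnegative function $\varepsilon\in L^1(0,+\infty)$ such that
\begin{enumerate}
\item[(a)] $M_2(t)+\mu c(t)B^*B\succcurlyeq0$ for all $t$, and either $\mu=0$ or $\mu\|A\|^2\sup_tc(t)<\sigma$;
\item[(b)] $|\dot c|\le\varepsilon$, $\ \dot M_1\preccurlyeq\varepsilon\Id$, $\ \dot M_2\preccurlyeq\varepsilon\Id$ and $(1-2\mu)\dot M_1\succcurlyeq-\varepsilon\Id$ almost everywhere.
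\end{enumerate}
Then every trajectory of \eqref{DS} converges weakly to a saddle point, and $\dot U\in L^2$. If $\sigma>0$, then $x$ converges strongly.

In particular, these conclusions hold for every $\sigma\ge0$ whenever $M_2\succcurlyeq0$ and $|\dot\theta|\in L^1$.
\end{theorem}

\begin{proof}
Center the system at an arbitrary $U^*\in\mathcal S$. Put $R=M_2+\mu cB^*B$ and $r=Ax+Bz$, so that $r^+=-\dot y/c$.

\emph{Step 1: the energy.} Define
\begin{align*}
E_0&=\tfrac12\|x\|_{M_1}^2+\tfrac12\|z\|_{M_2}^2+\tfrac1{2c}\|y\|^2+h_1(x)+h_2(z),\\
E_1&=f^*(\xi)+h_1^*(n_1)+\tfrac12\|p\|_{M_1}^2-\tfrac12\|x\|_{M_1}^2,\\
E&=E_0+(1-2\mu)E_1+\mu c\|Bz\|^2 .
\end{align*}
From \eqref{Delta}, hypothesis (b) and $Bq=-Ap-\dot y/c$ we obtain
\[
\dot E_0\le-\Delta-\|\dot x\|_{M_1}^2-\|\dot z\|_{M_2}^2-\tfrac1c\|\dot y\|^2-\ip{\dot y}{Ap}+C\varepsilon\|U\|^2 .
\]
Lemma \ref{convex}(i) and $\dot\xi=A^*\dot y-\dot n_1-M_1\ddot x-\dot M_1\dot x$ give
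\[
\dot E_1=\ip{\dot y}{Ap}-\ip{\dot n_1}{\dot x}+\|\dot x\|_{M_1}^2-\tfrac12\|\dot x\|^2_{\dot M_1},\qquad \ip{\dot n_1}{\dot x}\ge0 .
\]
By \eqref{plus},
\[
\dt\big(c\|Bz\|^2\big)\le c\|Ap\|^2+2\ip{\dot y}{Ap}+\tfrac1c\|\dot y\|^2-c\|B\dot z\|^2+C\varepsilon\|U\|^2 .
\]
The terms $\ip{\dot y}{Ap}$ cancel in $\dot E$. By (a) and $\Delta\ge\sigma\|p\|^2$, there is $\kappa>0$ with $\Delta-\mu c\|Ap\|^2\ge\kappa\Delta$. Using also (b) and $\|\dot x\|\le C\|U\|$, we arrive at
\begin{equation}\label{EA}
\dot E+D\le C\varepsilon\|U\|^2,\qquad D:=\kappa\Delta+\|\dot z\|_R^2+\tfrac1{2c}\|\dot y\|^2 .
\end{equation}
Furthermore, $f^*(\xi)\ge\frac\sigma2\|p\|^2$ and (C) imply
\begin{equation}\label{EAlow}
E\ge\tfrac{(1-2\mu)\beta}2\|p\|^2+\tfrac12\|z\|_R^2+\tfrac1{2c}\|y\|^2\ge0 .
\end{equation}

\emph{Step 2: boundedness.} Let $\Psi(t)=1+\int_0^t\varepsilon\|U\|^2$. By \eqref{EA}, $E(t)+\int_0^tD\le C\Psi(t)$. Integrating \eqref{plus} for $w=r$ gives
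\begin{equation}\label{r}
\|r(t)\|^2+\int_0^t\big(\|r\|^2+\|\dot r\|^2\big)\le C\Psi(t).
\end{equation}
If $\sigma>0$, then $\|p\|^2\le CD$, and the same argument for $w=x$ gives
\begin{equation}\label{x}
\|x(t)\|^2+\int_0^t\|\dot x\|^2\le C\Psi(t).
\end{equation}
If $\sigma=0$, then $\mu=0$, and \eqref{plus} and \eqref{EAlow} yield
\[
\|x(t)\|^2\le\|x(0)\|^2+\sup_{s\le t}\|p(s)\|^2\le C\Psi(t).
\]
In both cases $\beta\|z\|^2\le\|z\|_R^2+c\|r-Ax\|^2\le C\Psi$. Hence $\|U\|^2\le C\Psi$, and Gronwall's lemma shows that $\Psi$ and $U$ are bounded. It follows that $D\in L^1$, that $r,\dot r,\dot y\in L^2$, and that $E$ has a limit.

\emph{Step 3: $\dot U\in L^2$.} If $\sigma>0$, then $\dot x\in L^2$ by \eqref{x}. Let $\sigma=0$, so that $M_1\succcurlyeq\beta\Id$ and $M_2\succcurlyeq0$. Since $f,g\ge0$ and $\xi,\zeta$ are bounded, Lemma \ref{convex}(ii) and \eqref{filter} show that $\int_0^t\ip{\xi}{\dot x}$ and $\int_0^t\ip{\zeta}{\dot z}$ are bounded from below. So are $\int_0^t\ip{n_1}{\dot x}$ and $\int_0^t\ip{n_2}{\dot z}$, because $h_1,h_2\ge0$. Pair the definitions of $\xi$ and $\zeta$ with $\dot x$ and $\dot z$, add, and integrate. This gives
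\[
\beta\int_0^t\|\dot x\|^2\le C+\int_0^t\ip{y}{\dot r}+\int_0^t\ip{\dot y}{\dot r-A\dot x}\le C+C\Big(\int_0^t\|\dot x\|^2\Big)^{1/2},
\]
where $\int_0^t\ip{y}{\dot r}$ was bounded by integration by parts. Thus $\dot x\in L^2$ in this case too. Finally, $\beta\|\dot z\|^2\le\|\dot z\|_R^2+c\|\dot r-A\dot x\|^2$ shows that $\dot z\in L^2$.

\emph{Step 4: conclusion.} By Lemma \ref{opial}(i), the terms $h_1(x)$, $h_2(z)$, $E_1$ and $\mu c\|Bz\|^2$ tend to zero; recall that $\mu>0$ forces $\sigma>0$. Hence $N_{U^*}$ has the same limit as $E$. The function $c$ converges by (b). The families $M_i(t)+(\int_t^\infty\varepsilon)\Id$ are bounded and decreasing, so they converge pointwise. Lemma \ref{opial}(ii) completes the proof. For the last assertion of the theorem take $\mu=0$ and $\varepsilon=|\dot\theta|$.
\end{proof}

\begin{remark}\label{remA}
The hypotheses of \cite[Theorem 15]{bcw} imply those of Theorem \ref{thA} with $\mu=\frac12$ and $\varepsilon=|\dot c|$.

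For the full splitting system with constant parameters, $\sigma>0$ and $B\ne0$, take $\mu=\max\{0,\,1-1/(c\tau\|B\|^2)\}$. This gives convergence, for arbitrary $h_1,h_2$, when
\[
c\tau\|B\|^2\le2\qquad\text{and}\qquad c<\frac{\sigma}{\|A\|^2}+\frac1{\tau\|B\|^2}.
\]
\end{remark}

Theorem \ref{thA} lets $M_2$ approach $-\frac12\min\{c,2\sigma/\|A\|^2\}B^*B$. Condition (C) and Example \ref{exdiv} leave room for twice as much. To close this gap we use second derivatives of the trajectory. For $\mu\in(0,1)$ let
\[
\rho=\frac{\mu^2}{2-\mu},\qquad \delta=\mu-\rho=\frac{2\mu(1-\mu)}{2-\mu}=(1-\mu)(\mu+\rho),
\]
and define
\begin{align}
J[\psi,w]&=\rho\ip{\psi^+}{w^+}+(1-\mu)\ip{\psi}{w^{++}}+\delta\ip{\psi^+}{w^{++}}\label{J1}\\
&=\ip{\psi}{w+(2-\rho)\dot w+(1-\rho)\ddot w}+\ip{\dot\psi}{\mu w+(\mu+\delta)\dot w+\delta\ddot w}.\label{J2}
\end{align}

\begin{lemma}\label{key}
Let $\eta,u,\dot u,w,\dot w$ be locally absolutely continuous.
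\begin{enumerate}
\item[(i)] The quadratic form
\[
W=\tfrac12\|\eta\|^2+\ip{\eta}{\rho u-\delta\dot u}+\tfrac\mu2\|u\|^2+\tfrac{\mu(1-\mu)}2\|\dot u\|^2
\]
is coercive in $(\eta,u,\dot u)$. With
\[
\omega=u+(1-\mu)\ddot u,\qquad a=-(\dot\eta+\omega+2\dot u),\qquad P=\ip{\eta-\mu\dot u}{a}-\tfrac\mu2\|a\|^2,
\]
one has
\begin{equation}\label{ident}
\dot W+P+J[\eta,u]=\rho\ip{\dot\eta}{\omega}-\tfrac\mu2\big(\|\dot\eta\|^2+\|\omega\|^2\big)\le-\tfrac\delta2\|\omega\|^2 .
\end{equation}
\item[(ii)] Let $R$ be a constant bounded self-adjoint operator and
\[
K[w]=\tfrac12\|w+\mu\dot w\|_R^2+\tfrac{1+2\delta-\mu^2}2\|\dot w\|_R^2 .
\]
Then $J[R\dot w,w]=\dt K[w]+(2-\mu-\rho)\|\dot w\|_R^2+\delta\|\ddot w\|_R^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Coercivity follows from
\[
W=\tfrac{1-\mu}2\|\eta\|^2+\tfrac\mu2\big\|u+\tfrac{\mu}{2-\mu}\eta\big\|^2+\tfrac{\mu(1-\mu)}2\big\|\dot u-\tfrac2{2-\mu}\eta\big\|^2 .
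\]
Expanding the definitions gives
\begin{align*}
\dot W&=\ip{\eta}{\dot\eta+\rho\dot u-\delta\ddot u}+\ip{\dot\eta}{\rho u-\delta\dot u}+\mu\ip{\dot u}{\omega},\\
P&=-\ip{\eta}{\dot\eta+\omega+2\dot u}-\mu\ip{\dot u}{\dot\eta+\omega}-\tfrac\mu2\|\dot\eta+\omega\|^2 .
\end{align*}
Add these to \eqref{J2}. The terms containing $\eta$ cancel because $\rho+\delta=\mu$. What remains is
\[
\ip{\dot\eta}{(\mu+\rho)u+\delta\ddot u}-\tfrac\mu2\|\dot\eta+\omega\|^2=(\mu+\rho)\ip{\dot\eta}{\omega}-\tfrac\mu2\|\dot\eta+\omega\|^2 .
\]
This is the equality in \eqref{ident}. The inequality follows from Young's inequality.

(ii) We have
\[
\dt K[w]=\ip{Rw}{\dot w+\mu\ddot w}+\mu\|\dot w\|_R^2+(1+2\delta)\ip{R\dot w}{\ddot w}.
\]
Compare this with \eqref{J2}, using $1-\rho+\mu+\delta=1+2\delta$.
\end{proof}

\begin{theorem}\label{thB}
Assume (C), $\mathcal S\neq\emptyset$, $\sigma>0$ and $|\dot\theta|\in L^1$. Suppose that, for some $\alpha>0$ and all $t\ge0$,
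\begin{equation}\label{sharp}
M_1(t)\succcurlyeq\frac{L_1}4\Id,\qquad
M_2(t)+\min\Big\{c(t),\frac{2\sigma}{\|A\|^2}\Big\}B^*B\succcurlyeq\Big(\frac{L_2}2+2\alpha\Big)\Id .
\end{equation}
Then every trajectory of \eqref{DS} converges weakly to a saddle point, $x$ converges strongly, and $\dot U\in L^2$.
\end{theorem}

\begin{proof}
Let $c_\infty=\lim c(t)$ and $\gamma=\min\{c_\infty,2\sigma/\|A\|^2\}$. Choose $\mu>0$ with $\mu c_\infty<\gamma$ and $(\gamma-\mu c_\infty)\|B\|^2<\alpha$. Then $\mu<1$, and there is $\sigma_0>0$ such that for all large $t$
\begin{equation}\label{mu}
\sigma-\tfrac12\mu c\|A\|^2\ge\sigma_0,\qquad R:=M_2+\mu cB^*B\succcurlyeq\big(\tfrac{L_2}2+\alpha\big)\Id .
\end{equation}
After a shift of time, \eqref{mu} holds for all $t\ge0$. Center the system at an arbitrary $U^*\in\mathcal S$. In Steps 1--3 we freeze $\theta$ at one of its values, consider any trajectory of the frozen system, and scale to $c=1$ by Remark \ref{norm}(b).

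We apply Lemma \ref{key}(i) to
\[
u=Bz,\qquad \eta=y^++\mu\dot u .
\]
By \eqref{DS2}, $a=-(\dot y+u^+)^+=Ap^+$ and $B^*\eta=\zeta+n_2+R\dot z$.

The Baillon--Haddad theorem gives $\|n_1\|^2\le L_1\ip{n_1}{x}$. Applied to difference quotients, it also gives $\|\dot n_1\|^2\le L_1\ip{\dot n_1}{\dot x}$ and $\|\dot n_2\|^2\le L_2\ip{\dot n_2}{\dot z}$. By Young's inequality,
\begin{equation}\label{coco}
\ip{n_1}{p}\ge-\tfrac{L_1}4\|\dot x\|^2,\qquad
\ip{\dot n_1}{\dot p}\ge-\tfrac{L_1}4\|\ddot x\|^2,\qquad
\ip{\dot n_2}{\tfrac12\dot z+\ddot z}\ge-\tfrac{L_2}2\|\ddot z\|^2 .
\end{equation}
These estimates also hold if $L_i=0$, since then $n_i=0$.

\emph{Step 1: the first block.} By \eqref{mu}, the function $f-\frac\mu4\|A\cdot\|^2$ is $\sigma_0$-strongly convex. It has the subgradient $\xi_0=\xi-\frac\mu2A^*Ap$ at $p$. Since $A^*y^+=\xi^++n_1^++M_1\dot p$, we have
\[
P=\ip{y^+}{Ap^+}-\tfrac\mu2\|Ap^+\|^2=\ip{\xi_0^++n_1^++M_1\dot p}{p^+}.
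\]
The three terms are
\begin{align*}
\ip{\xi_0^+}{p^+}&=\dt\ip{\xi_0}{p}+\ip{\xi_0}{p}+\ip{\dot\xi_0}{\dot p},\\
\ip{n_1^+}{p^+}&=\dt\big(\ip{n_1}{p}+h_1(x)\big)+\ip{n_1}{x}+\ip{\dot n_1}{\dot p},\\
\ip{M_1\dot p}{p^+}&=\dt\big(\tfrac12\|p\|_{M_1}^2+\|\dot x\|_{M_1}^2\big)+\|\dot x\|_{M_1}^2+\|\ddot x\|_{M_1}^2 .
\end{align*}
Define
\[
X=\sigma_0\|x\|^2+\ip{\xi_0}{p}+\ip{n_1}{p}+h_1(x)+\tfrac12\|p\|_{M_1}^2+\|\dot x\|_{M_1}^2 .
\]
Using $\ip{\xi_0}{p}\ge\sigma_0\|p\|^2$, \eqref{plus}, Lemma \ref{convex}(i), \eqref{coco} and $M_1\succcurlyeq\frac{L_1}4\Id$, we find
\begin{equation}\label{X}
P\ge\dot X+\sigma_0\big(\|x\|^2+\|\dot x\|^2\big),\qquad X\ge\sigma_0\big(\|x\|^2+\|p\|^2\big).
\end{equation}

\emph{Step 2: the second block.} We have $J[\eta,u]=J[\zeta,z]+J[n_2,z]+J[R\dot z,z]$. By \eqref{J2} and Lemma \ref{convex}(i),
\begin{align*}
J[\zeta,z]&=\ip{\zeta}{q+(1-\rho)\dot q}+\ip{\dot\zeta}{\mu q+\delta\dot q}\ \ge\ \dt\big((1-\rho)g(q)+\mu g^*(\zeta)\big),\\
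J[n_2,z]&=\dt\big((2-\rho)h_2(z)+\mu h_2^*(n_2)+(1-\rho)\ip{n_2}{\dot z}\big)\\
&\qquad+\ip{n_2}{z}+(2\mu-1)\ip{\dot n_2}{\dot z}+\delta\ip{\dot n_2}{\ddot z}.
\end{align*}
Define
\[
Z=(1-\rho)g(q)+\mu g^*(\zeta)+(2-\rho)h_2(z)+\mu h_2^*(n_2)+(1-\rho)\ip{n_2}{\dot z}+K[z].
\]
Lemma \ref{key}(ii) gives
\[
J[\eta,u]-\dot Z\ge(2\mu-1)\ip{\dot n_2}{\dot z}+\delta\ip{\dot n_2}{\ddot z}+(2-\mu-\rho)\|\dot z\|_R^2+\delta\|\ddot z\|_R^2 .
\]
Insert \eqref{mu}, the last estimate in \eqref{coco}, and $L_2\|\dot z\|^2\ge\ip{\dot n_2}{\dot z}\ge0$. The resulting coefficient of $\ip{\dot n_2}{\dot z}$ is
\[
2\mu-1-\tfrac\delta2+\tfrac12(2-\mu-\rho)=\mu>0 .
\]
Since $2-\mu-\rho\ge\delta$, we obtain
\begin{equation}\label{Z}
J[\eta,u]\ge\dot Z+\alpha\delta\big(\|\dot z\|^2+\|\ddot z\|^2\big).
\end{equation}
By the descent lemma and \eqref{mu},
\[
0\le2h_2(z+\tfrac12\dot z)\le2h_2(z)+\ip{n_2}{\dot z}+\tfrac12\|\dot z\|_R^2 .
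\]
Therefore
\begin{equation}\label{Zlow}
Z\ge K[z]-\tfrac{1-\rho}2\|\dot z\|_R^2=\tfrac12\|z+\mu\dot z\|_R^2+\tfrac{\delta+\mu-\mu^2}2\|\dot z\|_R^2 .
\end{equation}

\emph{Step 3: the energy.} Let $\EE=W+X+Z$. By \eqref{ident}, \eqref{X} and \eqref{Z},
\[
\dot\EE\le-\sigma_0\big(\|x\|^2+\|\dot x\|^2\big)-\alpha\delta\big(\|\dot z\|^2+\|\ddot z\|^2\big)-\tfrac\delta2\|\omega\|^2 .
\]
The dual variable is controlled through the identities
\[
\dot y=-Ap-B\dot z-\omega+(1-\mu)B\ddot z,\qquad y=\eta+Ap+u+(1-\mu)\dot u .
\]
Together with \eqref{X}, \eqref{Zlow} and the coercivity of $W$, they show that
\begin{equation}\label{EB}
\dot\EE\le-\nu\|\dot U\|^2,\qquad \EE\ge\nu\|U\|^2
\end{equation}
for some $\nu>0$. Since $c$ stays in a compact subset of $(0,+\infty)$, \eqref{EB} also holds in the unscaled variables, with one $\nu$ for all frozen values of $\theta$.

\emph{Step 4: variable parameters.} The expression $\EE$ contains no second derivatives. Substituting $\Gamma(\theta,U)$ for $\dot U$ makes it a function $\EE(\theta,U)$. By Lemma \ref{lip}, each vector $\psi(\theta,U)$ that occurs in $\EE$ satisfies $\psi(\theta,0)=0$ and
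\[
\|\psi(\theta,U)-\psi(\theta',U')\|\le C\big(\|U-U'\|+|\theta-\theta'|\,\|U'\|\big).
\]
The terms of $\EE$ are inner products of such vectors and the values $g(q)$, $g^*(\zeta)$, $h_1(x)$, $h_2(z)$, $h_2^*(n_2)$. Differences of the latter are estimated as in \eqref{sandwich}, with the subgradients $\zeta,q,n_1,n_2,z$. Hence
\begin{equation}\label{Elip}
|\EE(\theta,U)-\EE(\theta',U')|\le C\big(\|U\|+\|U'\|\big)\big(\|U-U'\|+|\theta-\theta'|\,\|U'\|\big).
\end{equation}

Now let $U$ be a trajectory of the system with variable parameters. By \eqref{Elip}, $E(t)=\EE(\theta(t),U(t))$ is locally absolutely continuous. Fix a time $t$ at which $E$ and $\theta$ are differentiable. Let $V$ be the trajectory of the system frozen at $\theta(t)$ with $V(0)=U(t)$. Then $\dot V(0)=\dot U(t)$, so $U(t+s)-V(s)=o(s)$ as $s\downarrow0$. Applying \eqref{EB} to $V$ and using \eqref{Elip}, we get
\[
\dot E\le-\nu\|\dot U\|^2+C|\dot\theta|\,\|U\|^2\le-\nu\|\dot U\|^2+C|\dot\theta|\,E .
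\]
By Gronwall's lemma, $E$ and $U$ are bounded. It follows that $\dot U\in L^2$ and that $E$ has a limit.

By Lemma \ref{opial}(i), the quantities $\dot U$, $\Delta$, $x$ and $Bz$ tend to zero. In the unscaled variables this implies
\[
X\to0,\qquad Z-\tfrac12\|z\|_{M_2}^2\to0,\qquad W-\tfrac1{2c}\|y\|^2\to0 .
\]
So $N_{U^*}$ has a limit. Since $\theta$ converges in norm, Lemma \ref{opial}(ii) applies.
\end{proof}

\begin{corollary}\label{cor}
Let $h_1=h_2=0$ and $\sigma>0$, and let the parameters be constant.
\begin{enumerate}
\item[(i)] Let $\GG$ be finite-dimensional. Fix $\ell>0$ and $c,B,M_2$ such that $cB^*B+M_2$ is positive definite. Consider all choices of $\HH,f,g,A,b$ and $M_1\succcurlyeq0$ with $f$ $\sigma$-strongly convex, $\|A\|\le\ell$ and $\mathcal S\ne\emptyset$. All trajectories of all these systems converge weakly to saddle points if and only if $M_2+\frac{2\sigma}{\ell^2}B^*B$ is positive definite.
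\item[(ii)] In arbitrary Hilbert spaces, let $B\ne0$, $M_1\succcurlyeq0$ and $\mathcal S\ne\emptyset$. Every trajectory of the full splitting system \eqref{FS} converges weakly to a saddle point if
\begin{equation}\label{sum}
c<\frac{2\sigma}{\|A\|^2}+\frac1{\tau\|B\|^2}.
\end{equation}
For any positive values of $c,\tau,\sigma,\|A\|,\|B\|$ that violate \eqref{sum}, there is a problem with $\HH=\GG=\KK=\R$ and $\mathcal S\neq\emptyset$ for which the system with $M_1=0$ has a divergent trajectory.
\end{enumerate}
\end{corollary}

\begin{proof}
In both parts the stated condition makes $M_2+cB^*B$ and $M_2+\frac{2\sigma}{\|A\|^2}B^*B$ uniformly positive definite. So \eqref{sharp} holds with $L_1=L_2=0$, and Theorem \ref{thB} applies. Necessity in (i) is Example \ref{exdiv}. For (ii), use that example with $\GG=\KK=\R$, where $m=c-1/(\tau\|B\|^2)$.
\end{proof}

For this system, \cite[Corollary 16]{bcw} requires both $c<2\sigma/\|A\|^2$ and $c\tau\|B\|^2\le1$. Either inequality alone implies \eqref{sum}.

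\section{Convergence rates}\label{s5}

To obtain rates we repeat the energy estimates with the saddle point replaced by the running mean of the trajectory. Lemma \ref{convex}(iii) then produces a decreasing integrable function that controls the velocity. Objective values are taken at $(p,q)=(x+\dot x,z+\dot z)$, because $(x,z)$ need not lie in the domain of $\Phi$.

\begin{theorem}\label{rate}
Assume (C) and $\mathcal S\ne\emptyset$, and let $\theta$ be constant. Suppose that one of the following holds:
\begin{enumerate}
\item $M_2\succcurlyeq0$;
\item $\sigma>0$, $L_2=0$, and \eqref{sharp} holds for some $\alpha>0$.
\end{enumerate}
Let $\Phi_{\min}$ be the optimal value of \eqref{P}. Then, along every trajectory, each of
\[
\|\dot U\|,\qquad \dist\big(0,T(p,q,y)\big),\qquad \|Ax+Bz-b\|,\qquad |\Phi(p,q)-\Phi_{\min}|
\]
is $o(1/\sqrt t)$ as $t\to+\infty$.
\end{theorem}

\begin{proof}
Center the system and scale to $c=1$. By Theorem \ref{thA} or Theorem \ref{thB}, $U$ is bounded and $\dot U\in L^2$. Since $\|\ddot U\|\le C\|\dot U\|\le C\|U\|$, the functions $p,q,\xi,\zeta,n_1,n_2$ and their derivatives are bounded.

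Put $w=\tilde z$. Then $w^+=\dot z$, so $w,\dot w\in L^2$ by \eqref{plus}. The function $\hat\zeta=B^*\dot y-M_2\dot w$ satisfies $\hat\zeta^+=\dot\zeta+\dot n_2$. By \eqref{filter},
\begin{equation}\label{approx}
\hat\zeta=\tilde\zeta+\tilde n_2+O(e^{-t}),\qquad \dot x=\tilde p+O(e^{-t}),\qquad \dot z=\tilde q+O(e^{-t}).
\end{equation}
We claim that there are nonnegative functions $Q,G,D$, the first two locally absolutely continuous, such that
\begin{equation}\label{claim}
\dt(Q+G)+G+D\le C_0e^{-t},\qquad Q\in L^1,\qquad \|\dot U\|^2\le C(Q+D)
\end{equation}
for some $C_0>0$.

\emph{Case 1.} The vector $\xi_1=\xi-\sigma p$ is a subgradient of $f-\frac\sigma2\|\cdot\|^2$ at $p$. From $A^*\dot y=\dot\xi_1+\sigma\dot p+\dot n_1+M_1\ddot x$, $B^*\dot y=\hat\zeta+M_2\dot w$ and \eqref{approx} we obtain
\begin{align*}
\ip{\dot y}{A\dot x}&\ge\ip{\dot\xi_1}{\tilde p}+\dt\tfrac12\|\dot x\|^2_{\sigma\Id+M_1}-Ce^{-t},\\
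\ip{\dot y}{B\dot z}&\ge\ip{\tilde\zeta}{\tilde q}+\ip{\tilde n_2}{\dot z}+\dt\tfrac12\|w\|_{M_2}^2+\|\dot w\|_{M_2}^2-Ce^{-t}.
\end{align*}
With $r=Ax+Bz$ we have $\dot y=-r^+$. So $r\in L^2$, and the left-hand sides add up to $-\dt\frac12\|r\|^2-\|\dot r\|^2$. By Lemma \ref{convex}(iii), the three inner products on the right add up to $\dot G+G$ with $G\ge0$. The first two claims in \eqref{claim} thus hold with
\[
Q=\tfrac12\big(\|\dot x\|^2_{\sigma\Id+M_1}+\|w\|_{M_2}^2+\|r\|^2\big),\qquad D=\|\dot w\|_{M_2}^2+\|\dot r\|^2 .
\]
The third follows from (C), $\dot y=-r-\dot r$ and $\beta\|\dot z\|^2\le\|w+\dot w\|_{M_2}^2+\|\dot r-A\dot x\|^2$.

\emph{Case 2.} Here $n_2=0$. Take $\mu,\sigma_0,R,\xi_0$ from the proof of Theorem \ref{thB}, and now apply Lemma \ref{key}(i) to
\[
u=Bw,\qquad \eta=\dot y+\mu\dot u .
\]
Since $w^{++}=\dot q$, we have $a=-(\ddot y+B\dot q)=A\dot p$. Also $B^*\eta=\hat\zeta+R\dot w$. By Lemma \ref{convex}(i), \eqref{coco} and \eqref{plus},
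\[
P=\ip{\dot\xi_0+\dot n_1+M_1\ddot x}{\dot p}\ge\dt\big(\sigma_0\|\dot x\|^2+\tfrac12\|\dot x\|_{M_1}^2\big).
\]
By \eqref{J1}, \eqref{approx} and Lemma \ref{convex},
\begin{align*}
J[\hat\zeta,w]&=\rho\ip{\dot\zeta}{\dot z}+(1-\mu)\ip{\hat\zeta}{\dot q}+\delta\ip{\dot\zeta}{\dot q}\\
&\ge\rho\ip{\dot\zeta}{\tilde q}+(1-\mu)\ip{\tilde\zeta}{\dot q}-Ce^{-t}=\dot G+G-Ce^{-t}
\end{align*}
with $G\ge0$. Lemma \ref{key}(ii) gives $J[R\dot w,w]\ge\dt K[w]$. So \eqref{ident} yields the first claim in \eqref{claim} with
\[
Q=W+K[w]+\sigma_0\|\dot x\|^2+\tfrac12\|\dot x\|_{M_1}^2,\qquad D=0 .
\]
The other two hold because $Q$ is a bounded coercive quadratic form in $(\dot x,\dot y,w,\dot w)$.

\emph{Conclusion.} By \eqref{claim}, the nonnegative function $F=Q+G+C_0e^{-t}$ satisfies $\dot F\le-G-D$. So $F$ is decreasing and $G\in L^1$. Hence $F\in L^1$, and $tF(t)\le2\int_{t/2}^tF\to0$. From $\|\ddot U\|\le C\|\dot U\|$ we get $\|\dot U(t)\|\le C\|\dot U(s)\|$ for $s\in[t-1,t]$. Therefore
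\[
\|\dot U(t)\|^2\le C\int_{t-1}^t(Q+D)\le CF(t-1)=o(1/t).
\]
The second and third rates follow from \eqref{kkt} and \eqref{DS2}. For the centered functions, \eqref{Delta} gives
\[
0\le f(p)+h_1(p)+g(q)+h_2(q)\le\Delta+C\|\dot U\|\le C\|\dot U\| .
\]
In the original variables this sum equals $\Phi(p,q)-\Phi_{\min}+\frac1c\ip{y^*}{\dot y}$, which proves the last rate.
\end{proof}

Case 2 covers the whole region described in Corollary \ref{cor}. By Example \ref{exslow}, the exponent $1/2$ for $\|\dot U\|$ cannot be increased in either case.

\section{Conclusions and perspective}

For positive semidefinite metrics and parameters of finite variation, the Proximal AMA dynamical system converges whenever it is uniformly well-posed and a saddle point exists. Strong convexity of $f$ permits an indefinite second metric. In the absence of smooth terms, the exact limit for a well-posed system is $-\frac{2\sigma}{\|A\|^2}B^*B$. For constant parameters, the rate $o(1/\sqrt t)$ holds up to this limit.

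Three questions remain open.

(i) Sharpness is proved here only for $h_1=h_2=0$, and we do not claim that the coefficients of $L_1$ and $L_2$ in \eqref{sharp} are optimal. For smooth terms with arbitrary Lipschitz constants, the exact region of the full splitting system lies between that of Remark \ref{remA} and \eqref{sum}.

(ii) Theorem \ref{rate} does not cover variable parameters, nor an indefinite $M_2$ combined with a nonaffine $h_2$.

(iii) It would be useful to know for which time steps the explicit discretization of \eqref{DS} retains convergence at a given point of the region \eqref{sum}.

\end{document}
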